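\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Haus}{\mathcal H^{J-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf n}
\DeclareMathOperator{\tr}{tr}

\title{A two-term law for the optimal trade-off\\ between model quality and training cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hyperparameter optimisation when the score and the training cost of a configuration are both learnt through Gaussian linear models, and computation has price $\gamma$. We solve this control and stopping problem to second order as $\gamma\to0$. For every finite, polynomial or analytic score model, the optimal sum of regret and expenditure is $A\gamma^{1/2}+B\gamma^{2/3}+o(\gamma^{2/3})$. The constant $A$ is determined by the curvature of the score at its maximum, and $B$ by ties between distinct maxima. No non-degeneracy of maxima or of optimal designs is assumed. Both terms are attained by a policy that needs only static design problems and one scalar stopping rule, the same for all models. Having to learn the cost adds $O(\gamma^{3/4})$, and this exponent is sharp. For merely continuous models the first term remains valid, and every exponent between $1/2$ and $2/3$ occurs.
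\end{abstract}

\section{Introduction}

Anyone who tunes a model has to decide which configuration to train next and when further training is no longer worth its price. Cironis, Palczewski and Aivaliotis \cite{CPA} pose this as the problem
\begin{equation}\label{eq:V}
V(\gamma)=\sup_{(u_n),\tau}\E\Big[H(u_{\tau-1})-\gamma\sum_{n=1}^{\tau}t_n^+\Big],
\end{equation}
where $H$ is the unknown score function and $t_n$ is the cost of epoch $n$, whose mean is also unknown. Their algorithm, AutoBCT, approximates the value function on the space of posterior means and covariances. With two hyperparameters, this space has dimension $130$ in their examples.

This leaves open the question behind \eqref{eq:V}: how much quality does a given amount of computation buy, and how should it be spent? We answer it for small $\gamma$, where the horizon is long and dynamic programming is least practical.

\subsection{Main contribution}

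Let $L(\gamma)=\E\max_uH(u)-V(\gamma)$ be the optimal loss. Our main result, Theorem \ref{thm:main}, is the expansion
\begin{equation}\label{eq:law}
L(\gamma)=A\gamma^{1/2}+B\gamma^{2/3}+o(\gamma^{2/3}).
\end{equation}
The best attainable score is a convex function $F$ of the unknown coefficients. The constant $A$ is an integral involving the Hessian of $F$, and $B$ is a surface integral over the jumps of its gradient. The two terms differ only by a factor $\gamma^{1/6}$, so the second fades slowly. On a finite set of configurations $A=0$, and \eqref{eq:law} gives the exact leading term for sequential selection among correlated Gaussian alternatives.

The result holds in every dimension, for heterogeneous noise and costs, and for all polynomial bases, including those of \cite{CPA}. The lower bound covers all adaptive policies. The upper bound comes from an explicit policy. We also bound sharply the price of learning the cost (Theorem \ref{thm:sep}) and treat models with no smoothness (Theorem \ref{thm:all}).

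The main difficulty is to show that nothing except ties contributes at order $\gamma^{2/3}$. Three other effects threaten to do so. The optimal design has to be estimated, and its value need not be smooth in the parameters. The design may be singular, so that some directions stay poorly known. Finally, the Hessian of $F$ can be unbounded. The straightforward bound on each effect is of order $\gamma^{2/3}$. We improve these bounds by averaging over the prior, by an inequality for the square root of a Hessian, and by a pilot phase that adapts to the distance from the singularities of $F$.

\subsection{Related literature}

Unknown training costs enter Bayesian optimisation through expected improvement per unit cost \cite{Snoek}. Astudillo et al.\ \cite{Astudillo} show that this rule can be arbitrarily worse than the optimum and propose a look-ahead method. Xie et al.\ \cite{Xie} give a cost-aware stopping rule and prove that it is no worse than stopping after the first evaluation. For finitely many alternatives, \cite{ChickFrazier,ChickGansYapar} build heuristics from one-dimensional stopping problems. Liang, Mu and Syrgkanis \cite{LMS} find exactly optimal sampling rules when the payoff depends on one linear functional and the prior satisfies additional conditions.

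Both exponents in \eqref{eq:law} are classical when a single experiment is available. Bickel and Yahav \cite{BY68} obtain the order $\gamma^{1/2}$ for sequential estimation, where under squared error the next term has order $\gamma$ \cite{Woodroofe}. The order $\gamma^{2/3}$ belongs to Chernoff's test for the sign of a normal mean \cite{Chernoff61,Chernoff65,BY72}, whose constant enters $B$. The classical theory of sequential design \cite{Chernoff59,KieferSacks} treats separated hypotheses, for which the order is $\gamma\log(1/\gamma)$. We are not aware of an earlier expansion containing both terms, or of one that includes the choice of experiments.

The static design problem that we use is due to Elfving \cite{Elfving} and Studden \cite{Studden}. The form of $A$ is what one would predict by combining it with \cite{BY68}. Sequential design for the maximum of a quadratic goes back to Ford and Silvey \cite{FordSilvey}. Our sharpness example for cost learning adapts the $\sqrt n$ lower bound for linear bandits on a sphere \cite{RT}.

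\subsection{Paper structure}

Section \ref{sec:problem} states the problem and the results. Section \ref{sec:policy} describes the policy and Section \ref{sec:examples} gives examples. Appendix \ref{app:batch} reduces the problem to sampling in batches. Appendix \ref{app:aux} contains auxiliary estimates, and the main results are proved in Appendix \ref{app:proofs}.

\section{Stochastic control problem}\label{sec:problem}

\subsection{Model overview}

The expected score and cost of a configuration $u\in\U$ are
\[
H(u)=H_0(u)+\alpha^T\phi(u),\qquad T(u)=T_0(u)+\beta^T\psi(u),
\]
where $\alpha\in\R^J$ and $\beta\in\R^K$ are independent Gaussian vectors. Training $u_n$ reveals $h_{n+1}\sim N(H(u_n),\sigma_H^2(u_n))$ and $t_{n+1}\sim N(T(u_n),\sigma_T^2(u_n))$, with independent errors. A policy chooses each $u_n$, and an almost surely finite stopping time $\tau\ge1$, from past observations. We allow randomisation, which does not change \eqref{eq:V}. Put
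\[
F(x)=\max_{u\in\U}\big(H_0(u)+x^T\phi(u)\big),\qquad x\in\R^J.
\]
The \emph{regret} of a policy is $\E[F(\alpha)-H(u_{\tau-1})]$. Its \emph{loss} is the regret plus $\gamma\,\E\sum_{n\le\tau}t_n^+$. The infimum of the loss is $L(\gamma)$.

\subsection{Technical details}

The following assumptions hold throughout.
\begin{itemize}
\item[(A)] $\U$ is a compact metric space, $H_0,T_0,\phi,\psi$ are continuous, and $\sigma_H,\sigma_T$ are continuous and positive.
\item[(N)] The priors are non-degenerate, the components of $\phi$ are linearly independent, and so are those of $\psi$. The function $F$ is not affine.
\end{itemize}
The first sentence of (N) is a normalisation: redundant coefficients can be removed and known ones absorbed in $H_0,T_0$. The second excludes the case in which one configuration is always best. The main theorem needs one more assumption.
\begin{itemize}
\item[(T)] The compact set $\{(H_0(u),\phi(u)):u\in\U\}$ is subanalytic.
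\end{itemize}
This holds if $\U$ is a finite disjoint union of boxes and points, with $H_0,\phi$ analytic near each of them. It places no restriction on the cost model or the noise.

Given $\beta$, the expected charge for training $u$ is
\[
c_\beta(u)=\Upsilon\big(T(u),\sigma_T^2(u)\big),\qquad\text{where }\Upsilon(y,s^2)=\E[Y^+]\text{ for }Y\sim N(y,s^2).
\]
For a positive continuous function $c$, the \emph{Elfving norm} of a $J\times q$ matrix is
\begin{equation}\label{eq:norm}
\|X\|_c=\min\Big\{\sum_i\sigma_H(u_i)\sqrt{c(u_i)}\,|y_i|\ :\ X=\sum_i\phi(u_i)y_i^T,\ u_i\in\U,\ y_i\in\R^q\Big\}.
\end{equation}
The sums are finite, and the minimum exists by Carath\'eodory's theorem. We write $\|\cdot\|_\beta$ when $c=c_\beta$, and $|\cdot|$ for the Euclidean and Frobenius norms.

In the \emph{scalar problem}, $\vartheta\sim N(y,s^2)$ and one may adaptively buy a bounded number of Gaussian observations of $\vartheta$, paying $t$ for precision $t$. One then guesses the sign of $\vartheta$ and pays $|\vartheta|$ if wrong. Let $\Lambda(y,s)$ be the infimum of the expected payment. \emph{Chernoff's constant} is
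\[
c_*=\lim_{s\to\infty}\int_\R\Lambda(y,s)\,dy.
\]
Lemma \ref{lem:wedge} verifies that $0<c_*<\infty$. Below, $C$ denotes positive constants that may depend on the model but not on $\gamma$.

\subsection{Separation of cost learning}

Let $L_c(\gamma)$ be the optimal loss when training $u$ has the known cost $c(u)$. Then $L^\sharp(\gamma)=\E L_{c_\beta}(\gamma)$ is the optimal loss of an agent who is told $\beta$ in advance.

\begin{theorem}\label{thm:sep}
For all $\gamma>0$,
\[
L^\sharp(\gamma)\le L(\gamma)\le L^\sharp(\gamma)+C\sqrt{\gamma L^\sharp(\gamma)}.
\]
Moreover, $L-L^\sharp=O(\gamma^{3/4})$ as $\gamma\to0$, and there is a model satisfying (T) for which $L-L^\sharp\ge\gamma^{3/4}/C$ for all small $\gamma$.
\end{theorem}

\subsection{The optimal loss}

The function $F$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order Taylor expansion almost everywhere. Define
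\[
S(x)=\big(\nabla^2F(x)\big)^{1/2},\qquad A=\sqrt2\,\E\|S(\alpha)\|_\beta.
\]

\begin{theorem}\label{thm:all}
Without assuming (T), we have $\lim_{\gamma\to0}L(\gamma)/\sqrt\gamma=A<\infty$, and $L(\gamma)\ge\gamma^{2/3}/C$ for small $\gamma$.
\end{theorem}

Let $\mathcal T$ be the set of \emph{ties}, that is, of points $z$ at which the subdifferential $\partial F(z)$ is a non-degenerate segment. Let $\Delta(z)$ be the difference of its endpoints. Thus $\Delta(z)=\phi(u)-\phi(u')$ for two configurations that are both optimal when $\alpha=z$. With $p$ the prior density of $\alpha$ and $\Haus$ the surface measure, define
\[
B=c_*\int_{\mathcal T}\frac{\E\big[\|\Delta(z)\|_\beta^{4/3}\big]}{|\Delta(z)|}\,p(z)\,d\Haus(z).
\]

\begin{theorem}\label{thm:main}
Under (T), the constant $B$ is finite and
\[
L(\gamma)=A\gamma^{1/2}+B\gamma^{2/3}+o(\gamma^{2/3})\qquad\text{as }\gamma\to0.
\]
Furthermore, $A=0$ if and only if $F$ is a maximum of finitely many affine functions, and in that case $B>0$.
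\end{theorem}

\begin{corollary}\label{cor:budget}
Under (T), the least regret $\mathcal R(b)$ attainable with expected total cost at most $b$ satisfies, as $b\to\infty$,
\[
\mathcal R(b)=\frac{A^2}{4b}+B\Big(\frac{A}{2b}\Big)^{4/3}+o(b^{-4/3})\quad\text{if }A>0,
\qquad
\mathcal R(b)\sim\frac{4B^3}{27b^2}\quad\text{if }A=0.
\]
\end{corollary}

\section{An asymptotically optimal policy}\label{sec:policy}

The constants $A$ and $B$ are invariant under affine changes of coordinates. In this section and in the appendices we therefore take $\alpha$ and $\beta$ to be standard Gaussian.

\subsection{Notation}

A \emph{batch} is a finitely supported family of weights $w_u\ge0$. It costs $c(w)=\sum_uw_uc(u)$ and has information matrix
\[
M(w)=\sum_uw_u\,\phi(u)\phi(u)^T/\sigma_H^2(u).
\]
It is carried out by training each $u$ for $\lceil w_u\rceil$ epochs. By adding noise, it can be made to deliver exactly any information matrix $0\preceq M\preceq M(w)$. We call it \emph{isotropic} if $M$ is a multiple of $I$.

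For a minimiser in \eqref{eq:norm}, let $w_X$ be the batch that puts weight $\sigma_H(u_i)|y_i|/\sqrt{2\gamma c(u_i)}$ on $u_i$. Let $\Gamma$ be the set from Lemma \ref{lem:tame}, which contains all singularities of $F$ and $S$, and put $d(x)=\operatorname{dist}(x,\Gamma)$.

\subsection{The algorithm}

The parameters are a number $R\ge1$ and an integer $m\ge1$.
\begin{enumerate}
\item \emph{Learn the cost.} Use $O(\gamma^{-1/4})$ epochs to reach the posterior $N(\hat\beta,\gamma^{1/4}I)$ for $\beta$. Ignore the scores of these epochs and all later cost observations. Put $c=c_{\hat\beta}$.
\item \emph{Localise.} Replace $(\gamma,c)$ by $(\gamma\max c,\,c/\max c)$ and put $\eps=\gamma^{1/3}$. If $R\eps>1/2$, go to Step 5. Otherwise let
\[
r_k=2^{n-k}R\eps,\qquad\rho_k=\eps(r_k/\eps)^{20/11},\qquad k=0,\dots,n,
\]
with $n$ chosen so that $1/4<r_0\le1/2$. Use isotropic batches to reach in turn the posteriors $N(\mu_k,r_k^2I)$ for $\alpha$. As soon as $d(\mu_k)\ge2\rho_k$, go to Step 3. If this never happens, go to Step 4.
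\item \emph{Estimate.} Run $w_X$ with $X=S(\mu_k)/2$ and let $\mu'$ be the new posterior mean. Run $w_{X'}$ with $X'=S(\mu_k)/2+DS(\mu_k)(\mu'-\mu_k)$. Go to Step 5.
\item \emph{Break a tie.} Let $z$ be a point of $\Gamma$ nearest to $\mu_n$. If $z\notin\mathcal T$, go to Step 5. Otherwise put $\Delta=\Delta(z)$, and use multiples of $w_\Delta$ to observe $\vartheta=\Delta^T\alpha/(\gamma\|\Delta\|_c^2)^{1/3}$, centred so that $\vartheta=0$ at $\alpha=z$. Follow a rule for the scalar problem with at most $m$ observations that is within $1/m$ of the best such rule and no worse than stopping at once.
\item Train a configuration with the largest posterior mean score and stop.
\end{enumerate}

The second batch in Step 3 corrects the first for the error in $\mu_k$. The only dynamic programme is the scalar one in Step 4, and it does not depend on the model.

\begin{theorem}\label{thm:policy}
Assume (T). For every $\eta>0$ there are $R$ and $m$ such that the loss of the algorithm is at most $A\gamma^{1/2}+(B+\eta)\gamma^{2/3}$ for all small $\gamma$.
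\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Finitely many configurations}

Let $\U$ be finite, with arbitrary Gaussian priors on the scores and on the costs. Then $A=0$ and
\[
B=c_*\sum_{\{u,u'\}}q_{uu'}\,\E\big[\|\phi(u)-\phi(u')\|_\beta^{4/3}\big].
\]
The sum uses one configuration for each full-dimensional affine piece of $F$. The weight $q_{uu'}$ is the density of $H(u)-H(u')$ at zero, multiplied by the conditional probability that both are optimal given that they tie.

The optimal regret is thus of order $b^{-2}$ in the expected cost $b$. By Lemma \ref{lem:lower}, a policy limited to $n$ epochs has regret at least $1/(Cn)$. Here adaptive stopping squares the rate available under a hard limit.

\subsection{One hyperparameter}\label{sec:poly}

For a polynomial basis on an interval, let $u^*$ be the maximiser of $H$. Almost surely, $\nabla^2F(\alpha)=\phi'(u^*)\phi'(u^*)^T/|H''(u^*)|$ if $u^*$ is interior, and $\nabla^2F(\alpha)=0$ otherwise. Hence
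\[
A=\sqrt2\,\E\Big[\frac{\|\phi'(u^*)\|_\beta}{\sqrt{|H''(u^*)|}};\ u^*\text{ is interior}\Big].
\]
By duality, $\|\phi'(u)\|_c$ is the largest slope at $u$ of a polynomial of the given degree that is bounded in absolute value by $\sigma_H\sqrt c$.

Take the basis $1,u,u^2$ on $[-1,1]$, a standard prior, constant noise $\sigma$ and constant cost $c$. The largest slope is $\sigma\sqrt c\,g(u)$, where $g(u)=1/(1-|u|)$ for $|u|\le1/2$ and $g(u)=4|u|$ otherwise. The endpoints tie when the linear coefficient vanishes and the quadratic one is positive. Direct integration gives
\[
A=\frac{\sigma\sqrt c}{\pi}\int_0^\infty\!\sqrt s\,e^{-s^2/2}ds\int_{-1}^1\frac{g(u)\,du}{(1+4u^2)^{3/4}}\approx0.77\,\sigma\sqrt c,
\qquad
B=\frac{c_*(4\sigma^2c)^{2/3}}{4\sqrt{2\pi}}.
\]

\subsection{Rough models}

Assumption (T) cannot be dropped from Theorem \ref{thm:main}.

\begin{proposition}\label{prop:cantor}
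For every $\delta\in(0,1)$ there is a model satisfying (A) and (N), with $J=1$ and constant cost, for which $L(\gamma)$ has exact order $\gamma^{2/(3+\delta)}$.
\end{proposition}

\noindent\textbf{Conclusions.} To second order, optimal tuning consists of a short study of the cost, a design problem and a scalar sequential test. These results concern a fixed model as $\gamma\to0$. We do not bound how small $\gamma$ must be in terms of $J$ and $K$, or the work needed to construct $\Gamma$.

\appendix

\section{The batch problem}\label{app:batch}

Unless stated otherwise, $c$ is known, $0<c\le1$ and $\|\cdot\|=\|\cdot\|_c$. Constants $C$ do not depend on $c$, $R$ or $m$. Since $\phi(\U)$ spans $\R^J$, we have $\|X\|\le C|X|$, and an isotropic batch with information $tI$ costs at most $Ct$. The letter $\xi$ denotes an independent standard Gaussian vector.

Start from the prior $N(x,r^2I)$ and run adaptively chosen batches with total information $M$. The posterior is $N(\hat\mu,\hat\Sigma)$ with $\hat\Sigma=(r^{-2}I+M)^{-1}$. The regret of such a \emph{batch policy} is $\E[F(\alpha)-F(\hat\mu)]$, and its loss is the regret plus $\gamma$ times the expected cost. Let $W^m(x,r)$ be the least loss with at most $m$ batches, and let $W=\inf_mW^m$. These functions are Lipschitz in $x$, so nearly optimal policies can be chosen measurably.

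We use three elementary facts. First, $\hat\mu$ is a conditional expectation of $\alpha$, so every policy satisfies
\begin{equation}\label{eq:moments}
\E\hat\mu=x,\qquad\E|\hat\mu-x|^q\le r^q\,\E|\xi|^q\quad(q\ge1).
\end{equation}
In particular every regret is at most $Cr$. Second, by \eqref{eq:moments}, if functions $F_i$ with a common quadratic bound converge locally uniformly, then the corresponding regrets converge \emph{uniformly over policies}. Third, substitute $\alpha=x+ay$, multiply batch weights by $a^2$ and divide the loss by $b$. This gives, policy by policy, the batch problem with
\begin{equation}\label{eq:scale}
F'(y)=F(x+ay)/b,\qquad\gamma'=\gamma/(a^2b),\qquad r'=r/a.
\end{equation}
Adding an affine function to $F'$ changes no regret.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item $W(0,1)\le L_c(\gamma)$. A policy with $m$ batches can be implemented in the original problem with additional loss at most $Cm\gamma$.
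\item Let finitely many isotropic batches lead from $N(0,I)$ to the posteriors $N(\mu_k,r_k^2I)$, and let $\nu$ be a stopping time. Their cost up to $\nu$ is at most $Cr_\nu^{-2}$, and $W(0,1)\ge\E W(\mu_\nu,r_\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A policy truncated at $m$ epochs is a batch policy. Its posterior mean converges in $L^2$, as $m\to\infty$, to the posterior mean $\hat\mu$ at time $\tau$, and $\E H(u_{\tau-1})\le\E F(\hat\mu)$. This proves the inequality. By Carath\'eodory's theorem, a batch can be supported on $J^2+1$ points without changing its cost or information. So rounding, together with one final epoch at the best posterior mean, costs at most $Cm$.

2. The information bought is $(r_\nu^{-2}-1)I$. If it is supplied free of charge, a policy may ignore it when sampling, and conditioning on it can only increase $\E F(\hat\mu)$.
\end{proof}

The next lemma is a form of the Elfving--Studden theorem.

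\begin{lemma}\label{lem:elfving}
Let $\Sigma=(r^{-2}I+M)^{-1}$.
\begin{enumerate}
\item If $M\preceq M(w)$, then $\frac12|\Sigma^{1/2}X|^2+\gamma c(w)\ge\sqrt{2\gamma}\,\|X\|-C\gamma/r^2$ for every $X$.
\item We have $\gamma c(w_X)=\sqrt{\gamma/2}\,\|X\|$. If $M\succeq\sum_jM(w_{X_j})$, then $\frac12|\Sigma^{1/2}\sum_jX_j|^2\le\sqrt{\gamma/2}\,\sum_j\|X_j\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $\frac12|\Sigma^{1/2}X|^2=\max_Y\big(\langle Y,X\rangle-\frac12\langle Y,\Sigma^{-1}Y\rangle\big)$.

1. By duality of norms there is $Y$ with $\langle Y,X\rangle=\sqrt{2\gamma}\|X\|$ and $|Y^T\phi(u)|^2\le2\gamma\sigma_H^2(u)c(u)$ for all $u$. Then $\frac12\langle Y,MY\rangle\le\gamma c(w)$ and $|Y|^2\le C\gamma$.

2. The cost follows from the definition. A term $\phi(u_i)y_i^T$ with weight $w_i$ contributes to the expression under the maximum at most
\[
y_i^TY^T\phi(u_i)-\frac{w_i|Y^T\phi(u_i)|^2}{2\sigma_H^2(u_i)}\le\frac{\sigma_H^2(u_i)|y_i|^2}{2w_i}=\sqrt{\gamma/2}\;\sigma_H(u_i)\sqrt{c(u_i)}\,|y_i|.\qedhere
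\]
\end{proof}

\section{Auxiliary estimates}\label{app:aux}

Put $f(x)=\|S(x)\|$. The Alexandrov Hessian is the absolutely continuous part of the distributional Hessian, which is non-negative. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:L2}
\E f(\alpha)^2\le C\,\E\tr\nabla^2F(\alpha)\le C\,\E[\alpha^T\nabla F(\alpha)]\le C.
\end{equation}
Let $\bar\omega(x,r)\ge0$ be the average of $F-F(x)$ over the ball with centre $x$ and radius $r$.

\begin{lemma}\label{lem:lower}
From the prior $N(x,r^2I)$, any policy with $\PP(M\preceq r^{-2}I)\ge1/2$ has regret at least $\bar\omega(x,r)/C$. Consequently, for $c\equiv1$,
\[
W(x,r)\ge\min\big(\bar\omega(x,r),\gamma/r^2\big)/C.
\]
For $\mu\sim N(0,(1-r^2)I)$ and small $r$, we have $\E\bar\omega(\mu,r)\ge r^2/C$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments}, with probability at least $1/4$ both $M\preceq r^{-2}I$ and $|\hat\mu-x|\le2r\sqrt J$. The posterior density is then at least $r^{-J}/C$ on the ball. The conditional regret is the posterior mean of $F-\ell\ge0$, where $\ell$ is an affine minorant of $F$ touching at $\hat\mu$. The average of $F-\ell$ over the ball is at least $\bar\omega(x,r)$, because $\ell(x)\le F(x)$. This proves the first claim.

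The second follows because, for $c\equiv1$, violating $M\preceq r^{-2}I$ costs at least $1/(Cr^2)$. For the third, the functions $y\mapsto\E F(\mu+y)$ converge locally in $C^2$ to $\E F(\alpha+y)$. The limit has a positive Laplacian since $F$ is not affine.
\end{proof}

The next three lemmas assume (T). Then $F$ and $S$ are definable in the o-minimal structure of globally subanalytic sets. We use the following standard facts. A definable function is $C^3$ outside a closed definable set of dimension at most $J-1$, and a definable set has finitely many components \cite{vdDM}. If $Y$ is closed and definable, of dimension at most $J-1$, and $Y_s$ is its $s$-neighbourhood, then:
\begin{itemize}
\item[(G1)] $Y$ is a $C^2$ hypersurface outside a closed definable subset of dimension at most $J-2$ \cite{vdDM};
\item[(G2)] $\operatorname{vol}(Y_s\cap Q)\le Cs$ for all $s>0$, uniformly over unit cubes $Q$ \cite[Chapters 3 and 5]{YC};
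\item[(G3)] if $Y$ is compact, then $\operatorname{vol}(Y_s)/(2s)\to\Haus(Y)$ as $s\to0$, since $Y$ is rectifiable \cite[3.2.39]{Federer}.
\end{itemize}

\begin{lemma}\label{lem:tame}
There is a closed definable set $\Gamma\ni0$, of dimension at most $J-1$, outside which $F$ and $S$ are $C^3$ and
\begin{equation}\label{eq:derivs}
|D^iS(x)|\le C\,d(x)^{-1/2-i},\qquad i=0,1,2.
\end{equation}
If $\mu\sim N(0,vI)$ with $3/4\le v\le1$, then for all $y\in\R^J$ and $s>0$,
\begin{equation}\label{eq:tube}
\PP\big(d(\mu+y)\le s\big)\le Cs.
\end{equation}
\end{lemma}

\begin{proof}
We follow the argument of Gromov used in \cite{KP}. Choose $\Gamma$ so that every partial derivative, of order at most three, of $F$ and of the entries of $S$ has constant sign (possibly zero) on each component of the complement. If $\partial_ig$ and $\partial_i^2g$ have constant sign on the ball with centre $x$ and radius $s$, then $|\partial_ig|$ is monotone along the $i$-th diameter. Hence $s|\partial_ig(x)|\le2\sup|g|$, with the supremum over the ball.

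Take $s=d(x)/2$. Applied to the bounded functions $\partial_jF$, this gives $|\nabla^2F|\le C/d$, which is the case $i=0$. Applied to the entries of $S$ and then of $DS$, it gives the other cases. Summing (G2) over a lattice of cubes gives \eqref{eq:tube}.
\end{proof}

The function $f$ need not be differentiable. We measure this by
\[
j(x,s)=\E\|S(x)+s\,DS(x)\xi\|-\|S(x)\|\ge0,\qquad x\notin\Gamma.
\]
At individual points $j$ may have order $s$. On average it has order $s^2$.

\begin{lemma}\label{lem:jensen}
For $\mu$ as in Lemma \ref{lem:tame} and all $s,\rho>0$, we have $\E[j(\mu,s);\,d(\mu)\ge\rho]\le Cs^2\rho^{-3/2}$.
\end{lemma}

\begin{proof}
Cover the shell $\{a\le d<2a\}$ by balls $Q$ of radius $a/8$, centred in the shell and with bounded overlap. Fix $Q$ and let $g=f1_{4Q}$. For $x\in2Q$ and all $y$, \eqref{eq:derivs} gives
\[
\big|\,g(x+y)-\|S(x)+DS(x)y\|\,\big|\le Ca^{-5/2}|y|^2.
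\]
Indeed, use Taylor's formula if $|y|\le a/4$, and otherwise bound the two terms separately. So $j(x,s)\le\E g(x+s\xi)-g(x)+Cs^2a^{-5/2}$.

Let $0\le\chi\le1$ equal one on $Q$ and vanish outside $2Q$, with $|\nabla^2\chi|\le Ca^{-2}$. Then
\[
\int\chi(x)\big(\E g(x+s\xi)-g(x)\big)dx=\int g(x)\big(\E\chi(x-s\xi)-\chi(x)\big)dx\le Cs^2a^{-5/2}\operatorname{vol}(Q).
\]
As $j\ge0$, its average over $Q$ is at most $Cs^2a^{-5/2}$.

Since $0\in\Gamma$, the centre of $Q$ has norm at least $a$. Hence the maximum over $Q$ of the density of $\mu$ is at most $Ce^{-|x|^2/4}$ for every $x\in Q$. The shell therefore contributes at most
\[
Cs^2a^{-5/2}\int_{\{d\le3a\}}e^{-|x|^2/4}dx\le Cs^2a^{-3/2},
\]
by (G2). Sum over $a=2^i\rho$, $i\ge0$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\eps=\gamma^{1/3}$, $\rho\ge\eps$, $r=\eps(\rho/\eps)^{11/20}$ and $d(x)\ge2\rho$. Then
\[
W(x,r)\ge\sqrt{2\gamma}\,f(x)-C\gamma/r^2.
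\]
From the prior $N(x,r^2I)$, the two batches of Step 3 have loss at most
\[
\sqrt{2\gamma}\,\big(f(x)+j(x,2r)\big)+C\gamma/r^2.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:scale} with $a=b=\rho$. This replaces $S$ by $\rho^{1/2}S(x+\rho\,\cdot)$ and preserves both claims. So we may assume that $x=0$, $F(0)=0$, $\gamma\le1$, $r=\gamma^{3/20}$, $F$ is $C$-Lipschitz, and $S$ has $C^2$ norm at most $C$ on the unit ball. Note that
\begin{equation}\label{eq:powers}
\sqrt\gamma\,r^2+\gamma^{1/4}r^3+r^6\le3\gamma^{7/10}=3\gamma/r^2.
\end{equation}
Write $S_0=S(0)$ and $\bar S(y)=S_0+DS(0)y$. Let $\tilde S$ equal $S$ on $\{|y|\le1/2\}$ and zero elsewhere. Then $|\tilde S(y)-\bar S(y)|\le C|y|^2$ for all $y$.

\emph{A formula for the regret.} Multiply $F$ by a smooth cut-off that equals one on $\{|y|\le1/2\}$ and is supported in the unit ball. The product $\tilde F$ satisfies $|\tilde F-F|+|\nabla^2\tilde F-\tilde S^2|\le C|y|^6$. For any policy, let $Y=\hat\mu+\sqrt t\,\hat\Sigma^{1/2}\xi$, with $t$ independent and uniform on $[0,1]$. Then $\E Y=0$ and $\E|Y|^6\le Cr^6$. The heat equation, applied conditionally on the data, gives $\E[\tilde F(\alpha)-\tilde F(\hat\mu)]=\frac12\E\tr(\hat\Sigma\nabla^2\tilde F(Y))$. Hence, uniformly over policies,
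\begin{equation}\label{eq:heat}
\E[F(\alpha)-F(\hat\mu)]=\tfrac12\E|\hat\Sigma^{1/2}\tilde S(Y)|^2+O(r^6).
\end{equation}

\emph{Lower bound.} Apply Lemma \ref{lem:elfving}(1) on each path, with $X=\tilde S(Y)$. Then use $\E\|\tilde S(Y)\|\ge\|\E\tilde S(Y)\|\ge\|S_0\|-Cr^2$ and \eqref{eq:powers}.

\emph{An inequality for $DS$.} We claim that, for unit vectors $v,v'$,
\begin{equation}\label{eq:key}
|(\partial_vS)(0)\,v'|^2\le C\big(|S_0v|+|S_0v'|\big).
\end{equation}
Use an orthonormal eigenbasis of $S_0$, with eigenvalues $s_i\ge0$, and put $D_{ijk}=\partial_iS_{jk}(0)$. A function $g\ge0$ on $[-1,1]$ with $|g'|,|g''|\le C$ satisfies Glaeser's inequality $g'(0)^2\le2Cg(0)$, as one sees by evaluating $g$ at $-g'(0)/C$. Apply it to $e^TSe$ for $e=e_j\pm e_k$ and subtract. This gives $D_{ijk}^2\le C(s_j+s_k)$.

Next, $\partial_i\partial_j\partial_kF(0)=\partial_i(S^2)_{jk}(0)=(s_j+s_k)D_{ijk}$ is symmetric in its indices. So
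\[
(s_j+s_k)D_{ijk}=(s_i+s_j)D_{kij}.
\]
If $s_k\le s_i$, the first bound gives $D_{ijk}^2\le C(s_i+s_j)$. If $s_k>s_i$, the identity gives $|D_{ijk}|\le|D_{kij}|$, and the same conclusion follows. Multiplying by $v_iv'_j$ and summing, we bound the left side of \eqref{eq:key} by $C(v^TS_0v+v'^TS_0v')$. This proves the claim.

\emph{Upper bound.} Let $N(\mu',\Sigma')$ be the posterior after the first batch. The matrix $\Sigma'\preceq r^2I$ is deterministic, and $|\Sigma'^{1/2}S_0|\le C\gamma^{1/4}$ by Lemma \ref{lem:elfving}(2). The two batches have $X=S_0/2$ and $X'=\bar S(2\mu')/2$, whose sum is $\bar S(\mu')$. The vector $\mu'$ is a centred Gaussian with covariance at most $r^2I$, and $\|\bar S(\cdot)\|$ is convex. Lemma \ref{lem:elfving}(2) thus yields
\begin{equation}\label{eq:two}
\E\big[\gamma c(w_X)+\gamma c(w_{X'})+\tfrac12|\hat\Sigma^{1/2}\bar S(\mu')|^2\big]\le\sqrt{2\gamma}\,\big(\|S_0\|+j(0,2r)\big).
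\end{equation}

Given $\mu'$, the matrix $\hat\Sigma\preceq\Sigma'$ is fixed, and $Y-\mu'$ is centred with covariance at most $\Sigma'$. Let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma'$. By \eqref{eq:key} and the Cauchy--Schwarz inequality,
\begin{align*}
\E|\hat\Sigma^{1/2}\bar S(Y)|^2-\E|\hat\Sigma^{1/2}\bar S(\mu')|^2
&\le\sum_{i,k}\lambda_i\lambda_k|(\partial_{v_i}S)(0)v_k|^2\le Cr^2\sum_i\lambda_i|S_0v_i|\\
&\le Cr^3|\Sigma'^{1/2}S_0|\le C\gamma^{1/4}r^3.
\end{align*}
In particular $\E|\hat\Sigma^{1/2}\bar S(Y)|^2\le C\sqrt\gamma$. Also $\E|\hat\Sigma^{1/2}(\tilde S-\bar S)(Y)|^2\le Cr^6$. So replacing $\bar S(Y)$ by $\tilde S(Y)$ adds at most $C(\gamma^{1/4}r^3+r^6)$. Now combine \eqref{eq:powers}, \eqref{eq:heat} and \eqref{eq:two}.
\end{proof}

For $\Delta\ne0$, let $W_\Delta$ be the value of the batch problem with $\gamma=1$ and $F(y)=|\Delta^Ty|/2$. Put $\nn=\Delta/|\Delta|$ and $\tilde R=2R^{20/11}$.

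\begin{lemma}\label{lem:wedge}
We have $0<c_*<\infty$. With $\kappa=\|\Delta\|$,
\[
\lim_{R\to\infty}\int_{-\tilde R}^{\tilde R}W_\Delta(s\nn,R)\,ds=c_*\frac{\kappa^{4/3}}{|\Delta|}.
\]
If $W_\Delta$ is replaced by the loss of Step 4 then, for every $R$, the limit of the integral as $m\to\infty$ is at most the right-hand side.
\end{lemma}

\begin{proof}
The scalar problem is the one-dimensional batch problem for $|\vartheta|/2$. Let $I(s)=\int\Lambda(y,s)dy$. Free information gives $\Lambda(y,s)\ge\E\Lambda(y+\sqrt{s^2-s'^2}\,\xi,s')$ for $s'<s$, so $I$ is non-decreasing. Stopping at once has loss $\E(s\xi-|y|)^+$, so $I(1)<\infty$, and Lemma \ref{lem:lower} gives $I(1)>0$.

From standard deviation $2s$, we may reduce it to $s$ if $|y|\le s^{3/2}$ and stop otherwise. Thus $I(2s)\le I(s)+2s^{-1/2}+Cs^2e^{-s/8}$. Summing over $s=2^k$ shows that $I$ is bounded. So $I$ increases to $c_*\in(0,\infty)$.

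Put $\vartheta=\kappa^{-2/3}\Delta^T\alpha$, and let $\Delta=\sum_iy_i\phi(u_i)$ attain \eqref{eq:norm}. In a multiple of $w_\Delta$ with cost $t$, combining the observations with weights $y_i$ estimates $\Delta^T\alpha$ with variance $\kappa^2/t$. So precision $t$ for $\vartheta$ costs $\kappa^{2/3}t$, and the loss of a scalar rule is multiplied by $\kappa^{2/3}$. The prior mean of $\vartheta$ is $s|\Delta|\kappa^{-2/3}$. Integrating in $s$ gives the upper bound, and the claim about Step 4 follows by dominated convergence.

By duality there is $v$ with $\Delta^Tv=\kappa^{2/3}$ and $(\phi(u)^Tv)^2\le\kappa^{-2/3}\sigma_H^2(u)c(u)$ for all $u$. Reveal $\alpha-\vartheta v$ free of charge. Then $\vartheta$ is the only unknown, and it has conditional standard deviation $R/|v|$. Its conditional mean is $s|\Delta|\kappa^{-2/3}$ plus a variable whose law does not depend on $s$. A batch $w$ is now equivalent to an observation of $\vartheta$ with precision at most $v^TM(w)v\le\kappa^{-2/3}c(w)$. Hence
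\[
\int_\R W_\Delta(s\nn,R)\,ds\ge\frac{\kappa^{4/3}}{|\Delta|}\,I(R/|v|).
\]
The range $|s|>\tilde R$ contributes at most $|\Delta|\int_{|s|>\tilde R}\E(R\xi-|s|)^+ds$, which tends to zero.
\end{proof}

\section{Proofs}\label{app:proofs}

Let $A_c$ and $B_c$ be the constants $A$ and $B$ for a known cost $c$. For $\lambda>0$,
\begin{equation}\label{eq:homog}
L_{\lambda c}(\gamma)=L_c(\lambda\gamma)\le\max(1,\lambda)L_c(\gamma),\qquad A_{\lambda c}=\lambda^{1/2}A_c,\qquad B_{\lambda c}=\lambda^{2/3}B_c.
\end{equation}
Also $L_c$ is monotone in $c$, and $\max c_\beta\le C(1+|\beta|)$.

\begin{proof}[Proof of the inequalities in Theorem \ref{thm:sep}]
Given $\beta$, the cost observations are only a source of randomisation. Hence $L\ge L^\sharp$.

Spend $Cn$ epochs, of expected total cost at most $Cn$, to reach the posterior $N(\hat\beta,n^{-1}I)$. Then follow a nearly optimal policy for $c_{\hat\beta}$, ignoring further cost observations. Given $\hat\beta$, its actions are independent of $\beta$. So training $u$ is charged on average $\E\Upsilon(y+s\xi,\sigma_T^2(u))$, where $y=T_0(u)+\hat\beta^T\psi(u)$ and $s^2\le C/n$.

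The function $\Upsilon$ is log-concave in $y$, being a convolution of log-concave functions. Mills' ratio gives $0\le\partial_y\log\Upsilon\le C(1+|y|)$. Bounding $\log\Upsilon$ by its tangent at $y$, we find that the charge is at most $c_{\hat\beta}(u)\exp(C(1+|\hat\beta|^2)/n)$. The density of $\hat\beta$ is at most $(1-1/n)^{-K/2}$ times that of $\beta$. Thus, for $n\ge2$,
\begin{equation}\label{eq:plugin}
L(\gamma)\le C\gamma n+\E\big[e^{C(1+|\beta|^2)/n}L_{c_\beta}(\gamma)\big].
\end{equation}
By \eqref{eq:homog}, $L_{c_\beta}\le C(1+|\beta|)L_1$. Since $c_\beta\ge1/C$ for $|\beta|\le1$, we also have $\gamma\le L_1\le CL^\sharp$. So the right side of \eqref{eq:plugin} is at most $L^\sharp+C\gamma n+CL^\sharp/n$ for $n\ge C$. Take $n$ of order $\sqrt{L^\sharp/\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $c\le1$ be known, fix $R\ge1$ and put $r=R\gamma^{1/4}$. With $\mu\sim N(0,(1-r^2)I)$, Lemma \ref{lem:reduce} gives, for small $\gamma$,
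\[
\E W(\mu,r)\le L_c(\gamma)\le\E W^1(\mu,r)+C\sqrt\gamma/R^2+C\gamma.
\]
At a point $x$ where $F$ has a second-order expansion, apply \eqref{eq:scale} with $a=\gamma^{1/4}$ and $b=\sqrt\gamma$, and subtract the tangent. The rescaled functions have a common quadratic bound and converge locally uniformly to $\frac12|S(x)y|^2$. For this limit the regret is $\frac12\E|\hat\Sigma^{1/2}S(x)|^2$. By Lemma \ref{lem:elfving}, both $W(x,r)/\sqrt\gamma$ and $W^1(x,r)/\sqrt\gamma$ have limits within $C/R^2$ of $\sqrt2f(x)$.

To integrate, let $\omega(x,s)=\E F(x+s\xi)-F(x)$. This is non-decreasing, convex and Lipschitz in $s\ge0$. Put $g(x)=\omega(x,2r)/r^2$. Reducing the standard deviation from $r$ to $s$ leaves the regret
\[
\omega(x,r)-\omega\big(x,\sqrt{r^2-s^2}\big)\le s^2g(x).
\]
Minimising $s^2g+C\gamma/s^2$ over $s\le r$ gives $W^1(x,r)\le C\sqrt\gamma\,(1+\sqrt{g(x)})$. Moreover,
\[
\E g(\mu)=r^{-2}\Big(\omega\big(0,\sqrt{1+3r^2}\big)-\omega\big(0,\sqrt{1-r^2}\big)\Big)\le C.
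\]
So $W^1(\mu,r)/\sqrt\gamma$ is bounded in $L^2$, and the limits may be integrated. Letting $R\to\infty$ gives $L_c/\sqrt\gamma\to A_c$.

The same bounds show $L_c\le C(\sqrt\gamma+\gamma)$ for all $\gamma$ and all $c\le1$. By \eqref{eq:homog} and dominated convergence, $L^\sharp/\sqrt\gamma\to A<\infty$. The inequalities of Theorem \ref{thm:sep} now give $L-L^\sharp=O(\gamma^{3/4})$ and the limit for $L$.

Finally take $c\equiv1$ and $r=\gamma^{1/3}$. Then $\bar\omega\le Cr=C\gamma/r^2$, and Lemmas \ref{lem:reduce} and \ref{lem:lower} give $L\ge L_1/C\ge r^2/C$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:policy}]
First let $c\le1$ be known, fix $R$ and $m$, and consider Step 2. Let $E_k$ be the event that it exits to Step 3 at index $k$, and $\mathcal N$ the event that it exits to Step 4. Let $\nu$ be the last index reached. By Lemma \ref{lem:reduce}, $L_c\ge\E W(\mu_\nu,r_\nu)$. The loss $P_c(\gamma)$ of Steps 2--5 is at most the expected loss of Step 3 or 4, plus $C\gamma\,\E r_\nu^{-2}+C\gamma(m+n+1)$. We estimate both quantities together.

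\emph{The pilot phase.} By \eqref{eq:tube}, $\PP(\nu\ge k)\le\PP(d(\mu_{k-1})<2\rho_{k-1})\le C\rho_k$ for $k\ge1$. The final bound also holds for $k=0$, since $\rho_0\ge1/4$. The ratios $r_k/\eps$ form a geometric sequence with least term $R$. Therefore
\begin{equation}\label{eq:sums}
\gamma\,\E r_\nu^{-2}\le C\gamma\sum_k\rho_kr_k^{-2}\le C\eps^2R^{-2/11},\qquad
\sqrt\gamma\sum_kr_k^2\rho_k^{-3/2}\le C\eps^2R^{-8/11}.
\end{equation}

\emph{Away from $\Gamma$.} Lemma \ref{lem:smooth} applies on $E_k$. By Lemma \ref{lem:jensen} and \eqref{eq:sums}, the events $E_k$ contribute to each of the two quantities
\[
\sqrt{2\gamma}\sum_k\E[f(\mu_k);E_k]+O(\eps^2R^{-2/11}).
\]
We now replace $\mu_k$ by $\alpha=\mu_k+r_k\xi$, where $\xi$ is independent of $\mu_0,\dots,\mu_k$. On $E_k$, \eqref{eq:derivs} gives
\[
\big|f(\alpha)-\|S(\mu_k)+r_kDS(\mu_k)\xi\|\big|\le C\rho_k^{-5/2}r_k^2|\xi|^2+Cd(\alpha)^{-1/2}\,1_{\{d(\alpha)<\rho_k,\ r_k|\xi|>\rho_k\}}.
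\]
This is Taylor's formula if $r_k|\xi|\le\rho_k$; otherwise the two terms on the left are bounded separately. Since $\PP(E_k)\le C\rho_k$, the first term on the right has integral at most $Cr_k^2\rho_k^{-3/2}$ over $E_k$. For the second, condition on $\xi$ and use \eqref{eq:tube}. Its expectation is at most $C\rho_k^{1/2}\,\PP(r_k|\xi|>\rho_k)\le Cr_k^2\rho_k^{-3/2}$. With Lemma \ref{lem:jensen}, we obtain
\[
\big|\E[f(\alpha)-f(\mu_k);E_k]\big|\le Cr_k^2\rho_k^{-3/2}.
\]
Next, $\PP(\mathcal N)\le C\tilde R\eps$. By the Cauchy--Schwarz inequality and the integrability in \eqref{eq:L2},
\[
\sqrt\gamma\,\E[f(\alpha);\mathcal N]\le\sqrt{\gamma\,\PP(\mathcal N)\,\E[f(\alpha)^2;\mathcal N]}=o(\eps^2).
\]
So the events $E_k$ contribute in total
\begin{equation}\label{eq:far}
A_c\sqrt\gamma+O(\eps^2R^{-2/11})+o(\eps^2).
\end{equation}

\emph{Near $\Gamma$.} Let $G(x)$ be either $W(x,r_n)$ or the loss of Step 4 from $N(x,r_n^2I)$. In both cases $0\le G\le CR\eps$. Since $2\rho_n=\tilde R\eps$, we have $\mathcal N\subset\{d(\mu_n)<\tilde R\eps\}$. On the difference of these events, $d(\mu_k)\ge2\rho_k$ for some $k<n$. As $\rho_k\ge2\rho_n$, this forces $|\mu_n-\mu_k|\ge\rho_k$. This increment is independent of $\mu_k$ and has covariance at most $r_k^2I$. By \eqref{eq:tube}, the difference has probability at most $C\rho_n\sum_k(r_k/\rho_k)^4$. Hence
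\begin{equation}\label{eq:near}
\E[G(\mu_n);\mathcal N]=\E[G(\mu_n);\,d(\mu_n)<\tilde R\eps]+O(\eps^2R^{-5/11}).
\end{equation}

Let $\Gamma^\circ$ be the hypersurface part of $\Gamma$ from (G1), with unit normal $\nn(z)$. By Rademacher's theorem, the restriction of $F$ to $\Gamma^\circ$ is differentiable at $\Haus$-almost every $z$. At such a point all subgradients have the same tangential component. So $\partial F(z)$ is a segment parallel to $\nn(z)$, or a point, in which case we put $\Delta(z)=0$. Thus $(F(z+\eps y)-F(z))/\eps$ converges locally uniformly to $|\Delta(z)^Ty|/2$ plus a linear function.

Apply \eqref{eq:scale} with $a=b=\eps$. For fixed $s$ and small $\eps$, the point of $\Gamma$ nearest to $z+\eps s\nn(z)$ is $z$. Uniform convergence over policies gives
\[
\eps^{-1}G(z+\eps s\nn(z))\to G_z(s),
\]
where $G_z(s)$ is $W_{\Delta(z)}(s\nn(z),R)$ or the corresponding loss of Step 4, and $G_z=0$ if $\Delta(z)=0$.

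By (G2) and (G3), $\int_\Gamma p\,d\Haus<\infty$. As $\|\Delta\|^{4/3}/|\Delta|\le C$, this shows that $B_c\le C$ and $B<\infty$. Given $\eta>0$, remove from $\Gamma$ first the complement of a large ball and then a small neighbourhood of $\Gamma\setminus\Gamma^\circ$. By (G1)--(G3), we obtain a compact $\Gamma'\subset\Gamma^\circ$ with two properties: $\int_{\Gamma\setminus\Gamma'}p\,d\Haus\le\eta$, and for small $\eps$ the probability that $\mu_n$ lies within $\tilde R\eps$ of $\Gamma\setminus\Gamma'$ is at most $\eta\eps$.

For small $\eps$, the map $(z,s)\mapsto z+\eps s\nn(z)$ is injective on $\Gamma'\times(-\tilde R,\tilde R)$, with Jacobian $\eps(1+o(1))$. The density of $\mu_n$ converges uniformly to $p$. Dominated convergence, followed by $\eta\to0$, gives
\begin{equation}\label{eq:blow}
\eps^{-2}\,\E[G(\mu_n);\,d(\mu_n)<\tilde R\eps]\to\int_{\mathcal T}p(z)\int_{-\tilde R}^{\tilde R}G_z(s)\,ds\,d\Haus(z).
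\end{equation}

\emph{Known costs.} Combine \eqref{eq:sums}--\eqref{eq:blow} with Lemma \ref{lem:wedge}, noting that $n=O(\log(1/\gamma))$. Letting $R\to\infty$ in the lower bound, we get
\begin{equation}\label{eq:known}
\liminf_{\gamma\to0}\frac{L_c-A_c\sqrt\gamma}{\gamma^{2/3}}\ge B_c,\qquad
\limsup_{m\to\infty}\,\limsup_{\gamma\to0}\frac{P_c-A_c\sqrt\gamma}{\gamma^{2/3}}\le B_c+CR^{-2/11}.
\end{equation}
Since $G_z\le CR$, the inner upper limit is at most a constant $C_R$, for all $m$ and all $c\le1$. Before passing to the limit, the same estimates show, uniformly in $c\le1$, that
\begin{equation}\label{eq:dom}
-C(\gamma^{2/3}+\gamma)\le L_c-A_c\sqrt\gamma\le P_c-A_c\sqrt\gamma\le C_{R,m}(\gamma^{2/3}+\gamma).
\end{equation}
Here we take $R=1$ on the left. When $R\eps>1/2$ the bounds are immediate, so they hold for all $\gamma$.

\emph{Unknown costs.} By \eqref{eq:homog} and \eqref{eq:dom}, for $c=c_\beta$ and $\gamma\le1$ the ratios in \eqref{eq:known} are bounded in absolute value by $C_{R,m}(1+|\beta|)$. Fatou's lemma and $L\ge L^\sharp$ give
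\[
\liminf_{\gamma\to0}\gamma^{-2/3}\big(L(\gamma)-A\sqrt\gamma\big)\ge B.
\]
The derivation of \eqref{eq:plugin} applies to the algorithm, with $P_{c_\beta}$ in place of $L_{c_\beta}$ and with $n=\gamma^{-1/4}$ there. As $P_{c_\beta}\le C_{R,m}(1+|\beta|)\sqrt\gamma$, the loss of the algorithm is at most $\E P_{c_\beta}+O(\gamma^{3/4})$. Apply the reverse Fatou lemma, first in $\gamma$ and then in $m$, and take $R$ large. This proves Theorem \ref{thm:policy} and the expansion.

If $A=0$, then $F$ is affine on each of the finitely many components of $\R^J\setminus\Gamma$. By convexity it is the maximum of these affine functions. The converse is clear. Since $F$ is not affine, two of its pieces then share a facet, and $B>0$.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem \ref{thm:sep}]
Let $\U=[-1,1]\times\mathbb S^1$. The score is the quadratic of Section \ref{sec:poly} in the first coordinate, $T(u,s)=\beta^Ts$, and $\sigma_H=\sigma_T=1$. Write $\beta=-b\theta$ with $b=|\beta|$, so that $s=\theta$ is cheapest. Take a policy with loss at most $L+\gamma$, and put $D=\sum_{i<\tau}(c_\beta(s_i)-c_\beta(\theta))$. An agent who knows $\beta$ can use $\theta$ throughout and simulate the cost observations. Hence $L+\gamma\ge L^\sharp+\gamma\,\E D$.

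We first find $a,q>0$ with $\PP(\tau>n)\ge q$ for $n=\lfloor a\gamma^{-1/2}\rfloor$ and small $\gamma$. Choose $r=(Cn)^{-1/2}$ so that $n$ epochs give $M\preceq r^{-2}I$. Supply a free isotropic observation with posterior $N(\mu,r^2I)$. Since $\nabla^2F\ne0$ on an open set, there is $q>0$ with $\PP(\bar\omega(\mu,r)\ge qr^2)\ge3q$ for all small $r$. Suppose that $\PP(\tau>n)<q$. By Markov's inequality, with probability at least $q$ both $\bar\omega(\mu,r)\ge qr^2$ and $\PP(\tau\le n\mid\mu)\ge1/2$. By Lemma \ref{lem:lower} the regret is at least $q^2/(Cn)$. For small $a$ this contradicts $L=O(\sqrt\gamma)$.

Continue the policy arbitrarily after $\tau$. For small $\eta>0$, let
\[
\mathcal G_\theta=\Big\{\sum_{i<n}|s_i-\theta|^2\le\eta^4\sqrt n\Big\}.
\]
Fix $b$ and take $N=\lfloor1/(3\eta)\rfloor$ directions $\theta_1,\dots,\theta_N$ with angular spacing $3\eta^2n^{-1/4}$. By the triangle inequality in $\R^{2n}$, the events $\mathcal G_{\theta_k}$ are disjoint.

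Put $\delta=|\theta_k-\theta_1|\le\eta n^{-1/4}$. Then $|s^T(\theta_k-\theta_1)|\le\delta|s-\theta_k|+\delta^2/2$. Stop just before the first observation whose $s_i$ would violate the bound defining $\mathcal G_{\theta_k}$, or after $n$ epochs. The relative entropy of the stopped data under $\theta_k$ with respect to $\theta_1$ is at most $b^2(\delta^2\eta^4\sqrt n+n\delta^4)\le2b^2\eta^4$. Pinsker's inequality gives $\PP_{\theta_k}(\mathcal G_{\theta_k})\le\PP_{\theta_1}(\mathcal G_{\theta_k})+b\eta^2$.

Average over $k$, over rotations and over $b$. For the true $\theta$ we get $\PP(\mathcal G_\theta)\le1/N+2\eta^2\le q/4$ if $\eta$ is small. Convexity of $\Upsilon$ gives $c_\beta(s)-c_\beta(\theta)\ge\frac12b\,\Phi(-b)|s-\theta|^2$, where $\Phi$ is the normal distribution function. With probability at least $1-q/4$ we have $b\,\Phi(-b)\ge1/C$. So $D\ge\sqrt n/C$ with probability at least $q/2$, and $\gamma\,\E D\ge\gamma^{3/4}/C$.
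\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
Randomisation makes $\mathcal R$ convex, and $L(\gamma)=\inf_b(\mathcal R(b)+\gamma b)$. Hence $\mathcal R(b)=\sup_{\gamma>0}(L(\gamma)-\gamma b)$ for large $b$. Since $L\le C(\sqrt\gamma+\gamma)$, only $\gamma\le C/b^2$ matters. If $A>0$, substitute $\gamma=s^2/b^2$ to get $(As-s^2)/b+(B+o(1))(s/b)^{4/3}$, whose maximisers tend to $s=A/2$. If $A=0$, maximise $(B+o(1))\gamma^{2/3}-\gamma b$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cantor}]
Let $\pi$ be the natural probability measure on a self-similar Cantor set $\mathcal C\subset[0,1]$ of dimension $\delta$. Intervals of length $s$ have mass at most $Cs^\delta$, and for $s\le1$ the $s$-neighbourhood of $\mathcal C$ has length at most $Cs^{1-\delta}$. Let $F(x)=\int(x-y)^+d\pi(y)$. It arises from $\U=[0,1]$, $\phi(u)=u$ and $H_0=-F^*$, where $F^*$ is the convex conjugate. Put $r=\gamma^{1/(3+\delta)}$. Since $\bar\omega(x,r)\le Cr^{1+\delta}=C\gamma/r^2$, Lemmas \ref{lem:reduce} and \ref{lem:lower} give $L\ge r^2/C$.

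For the upper bound, use isotropic batches with $r_k=2^{n-k}r$ and $1/4<r_0\le1/2$. Stop when $\operatorname{dist}(\mu_k,\mathcal C)\ge\rho_k:=r_k^2/r$, or when $k=n$. The expenditure is at most
\[
C\gamma\sum_k\rho_k^{1-\delta}r_k^{-2}\le C\gamma r^{-1-\delta}=Cr^2.
\]
The regret of stopping at $N(x,s^2)$ is $\int\E(s\xi-|x-y|)^+d\pi(y)$. Its Lebesgue integral over $\{\operatorname{dist}(x,\mathcal C)\ge\rho\}$ is at most $\E[((s\xi-\rho)^+)^2]$. The densities of the $\mu_k$ are uniformly bounded. So stopping at $k<n$ contributes at most $Cr_k^2(r/r_k)^4$ to the regret, and stopping at $n$ contributes at most $Cr^2$. The sum is $O(r^2)$, and rounding adds only $O(\gamma\log(1/\gamma))$.
\end{proof}

\end{document}
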